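# Coresets for 1-Center in the Trace Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carmel, Guo, Jiang and Krauthgamer proved that the radius of a finite set in $\ell_1$ is preserved, within factor $1+\epsilon$, by a subset whose size does not depend on the dimension. Their argument treats one coordinate at a time and does not produce a center. We ask whether such coresets exist for the trace norm, the noncommutative analogue of $\ell_1$, where the input points have no common coordinates.

We show that they exist, and that they also determine a center. Every finite set of Hermitian matrices has a subset of size $O(1/\epsilon^2)$ that preserves its trace-norm radius within factor $1+\epsilon$, and from which a fixed deterministic solver recovers a $(1+\epsilon)$-approximate center of the whole set. This size is optimal up to a constant factor, already in $\ell_1$. If the center must lie in a prescribed closed convex set, such as the set of quantum states, then $O(1/\epsilon^4)$ points suffice. We also obtain a no-dimension Helly theorem for trace-norm balls, and a $(1+\epsilon)$-approximation for trace-norm $k$-center with unrestricted centers, in time $k^{O(k/\epsilon^2)}$ times a polynomial.

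**Keywords and phrases** coresets, minimum enclosing ball, $k$-center, trace norm, Helly-type theorems

## 1 Introduction

The smallest ball around a point set can often be approximated by looking at very few of the points. In Euclidean space, $\lceil 1/\epsilon\rceil$ points suffice for accuracy $1+\epsilon$ in every dimension [5, 6], and this fact underlies the approximation schemes for high-dimensional $k$-center. For general norms, the number of points must grow linearly with the dimension [7].

Carmel, Guo, Jiang and Krauthgamer [10] found that $\ell_1$ shows both kinds of behavior. A subset of $O(\epsilon^{-2}\log\frac1\epsilon)$ points preserves the radius. However, a subset all of whose optimal centers are good for the input may need exponentially many points. Their positive result samples sign vectors from a dual solution, and then flips signs in each coordinate separately until the sample is balanced.

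We study what happens when the coordinates are taken away. The *trace norm* of a matrix is the $\ell_1$ norm of its singular values. It is the standard convex proxy for rank, and up to a factor of 2 it is the standard distance between quantum states. Commuting Hermitian matrices can be diagonalized together, so they form an instance in $\ell_1$. For a general family, every difference of two matrices has its own eigenbasis.

Embeddings do not reduce this case to the commutative one. The $d\times d$ trace norm needs distortion $\Omega(\sqrt d)$ to embed into $L_1$, by a theorem of Pisier (see [3]). By [9], it therefore also lacks the isometric embedding into squared Euclidean distances that gives dimension-free bounds for $\ell_1$ in [11]. Running matrix multiplicative weights [4] against farthest points yields $O(\epsilon^{-2}\log d)$ points, and we know of no earlier bound that is independent of $d$. This leads to our question. *Does the trace norm admit 1-center coresets of dimension-independent size, and can a center be recovered from them?*

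### 1.1 Problem setup

Let $\mathbb H$ be the real vector space of $d\times d$ Hermitian matrices, with $\langle a,b\rangle=\operatorname{tr}(ab)$ and the semidefinite order $\preceq$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We use Hölder's inequality for these norms, also for matrices that are not Hermitian. For $z\in\mathbb H$, let $z_+$ and $z_-$ be its positive and negative parts, and let $|z|=z_++z_-$. We write $a\circ b=\frac12(ab+ba)$.

An instance is a nonempty finite set $P\subset\mathbb H$. Centers come from a fixed nonempty closed convex set $K\subseteq\mathbb H$, and they are *unrestricted* if $K=\mathbb H$. Define
$$\operatorname{cost}(c,P)=\max_{p\in P}\|p-c\|_1,\qquad \operatorname{opt}(P)=\min_{c\in K}\operatorname{cost}(c,P).$$
Throughout, $0<\epsilon<1$, and all constants hidden in $O(\cdot)$ are absolute.

▶ **Definition 1.1** (Value-Preserving Coreset [10]). *A set $Q\subseteq P$ is a* value-preserving $\epsilon$-coreset *if $\operatorname{opt}(P)\le(1+\epsilon)\operatorname{opt}(Q)$.*

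To ask for a center as well, we must say how it is obtained. A *solver* is a map $\mathcal A$ that assigns a point of $K$ to every instance.

▶ **Definition 1.2** (Coreset for a Solver). *A set $Q\subseteq P$ is an* $\epsilon$-coreset for $\mathcal A$ *if*
$$\operatorname{cost}(\mathcal A(Q),P)\le(1+\epsilon)\operatorname{opt}(Q).$$

The solver sees only the set $Q$, without weights or side information. Every such coreset is value-preserving. The *weak* coresets of [10] are the sets that satisfy Definition 1.2 for all exact solvers at once. They can require size $2^{\Omega(d)}$ in $\ell_1^d$ when $\epsilon<1/3$ [10, Theorem 1.3], and hence also in $\mathbb H$ (see Section 4.2).

### 1.2 Our results

**Coresets that recover a center.** Our main result is that one well-chosen approximate solver removes all dependence on the dimension.

▶ **Theorem 1.3.** *Consider 1-center in the trace norm. For every $d$, $K$ and $\epsilon$, there is a deterministic solver $\mathcal A$ such that every instance has an $\epsilon$-coreset for $\mathcal A$ of size*

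(a) *$O(1/\epsilon^2)$, if centers are unrestricted;*

(b) *$O(1/\epsilon^4)$, for an arbitrary closed convex set $K$.*

The proof is in Section 2. As in [6], the algorithm repeatedly adds the point farthest from its current center. The new ingredient is the choice of this center. It is a median of the points collected so far, penalized by its squared distance from their mean. That distance is measured in a metric given by the spread of the points *around the candidate center itself*. This choice has two consequences. First, a new point can lower the penalty only in proportion to its own distance, even if it is chosen adversarially. Second, the penalized objective grows quadratically in trace norm around its minimizer, at a rate independent of $d$.

Each added point takes one pass over the input. For diagonal matrices, part (a) removes the logarithmic factor from the bound of [10], and it also supplies a center. We do not know whether the exponent in part (b) is optimal.

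**Value-preserving coresets.** If only the radius is needed, we determine the optimal size within an asymptotic factor of $\pi/2$.

▶ **Theorem 1.4.** *Consider 1-center in the trace norm, with unrestricted centers.*

(a) *Every instance has a value-preserving $\epsilon$-coreset of size at most $\lceil(1/\epsilon+4)^2\rceil$.*

(b) *As $\epsilon\to0$, there are instances of diagonal matrices, of dimension depending on $\epsilon$, whose value-preserving $\epsilon$-coresets all have size at least $(2/\pi-o(1))/\epsilon^2$.*

The proof is in Section 3. Part (b) shows that Theorem 1.3(a) is tight. Part (a) follows the dual sampling of [10], with a single matrix conjugation in place of the sign flips. It extends to balls of different radii. If every $m$ balls in a finite family intersect, then all of them do once their radii are multiplied by $1+O(1/\sqrt m)$ (Theorem 3.1).

**Related problems and norms.** Let $\operatorname{opt}_k(P)$ be the least $r$ such that $k$ balls of radius $r$, centered in $K$, cover $P$.

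▶ **Theorem 1.5.** *Let $k\ge2$ and let centers be unrestricted. Every instance $P$ has a subset $Q$ of size $k^{O(k/\epsilon^2)}$ with $\operatorname{opt}_k(P)\le(1+\epsilon)\operatorname{opt}_k(Q)$. For rational inputs of bit length $N$, a $(1+\epsilon)$-approximate $k$-center solution can be found deterministically in time $k^{O(k/\epsilon^2)}\operatorname{poly}(N)$.*

We prove this in Section 4. That section also transfers Theorem 1.3 to rectangular matrices and to all subspaces of $\ell_1^d$, and derives guarantees for sampled and online inputs.

### 1.3 Related work

No-dimension Helly theorems for arbitrary convex sets originate in [2]. They hold exactly in Banach spaces of nontrivial type [16], so they fail for $\ell_1$ and for the trace class. Ivanov and Kadets [17] show that a logarithmic dependence on $d$ is unavoidable in $\ell_1^d$. Ivanov [15] proves a local-to-global theorem for linear constraints on density matrices, with error $O(\sqrt{(\log d)/m})$. Theorem 3.1 shows that families of trace-norm balls avoid this obstruction.

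Coupling a coreset with a particular algorithm also appears in the approximation-preserving coresets of [18]. A related idea is the algorithmic scatter dimension of [1], where a strategy for choosing centers plays against a sequence of far points. That work treats Euclidean, doubling, planar and bounded-treewidth metrics.

Our analysis follows the pattern of follow-the-regularized-leader [14]. The function $\chi$ below is the Bures, or quantum Fisher information, quadratic form [8]. Replacing a constraint by a distance penalty is an idea of Cutkosky and Orabona [12].

## 2 Coresets that recover a center

We prove both parts of Theorem 1.3 together. For integers $t\ge1$, set
$$\alpha=\tfrac12,\ \ \gamma_t=1\quad\text{if }K=\mathbb H,\qquad\qquad \alpha=\tfrac14,\ \ \gamma_t=\tfrac12t^{-1/4}\quad\text{otherwise}.$$
In both cases, let
$$\eta_t=\tfrac1{12}t^{-\alpha},\qquad g_t(x)=(1-\gamma_t)\min_{c\in K}\|x-c\|_1 .$$
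Then $\eta_t\le\gamma_t/6$. The function $g_t$ is convex and $(1-\gamma_t)$-Lipschitz in trace norm, and $0\le g_t\le g_{t+1}$. For part (a), the reader may take $g_t=0$ and $\gamma_t=1$ throughout.

### 2.1 A regularized median

For $Z,W\in\mathbb H$ with $-W\preceq Z\preceq W$, define
$$\chi(Z,W)=\sup_{\theta\in\mathbb H}\ \big(2\langle\theta,Z\rangle-\langle W,\theta^2\rangle\big).$$
In dimension one, this is $Z^2/W$ when $W>0$.

▶ **Lemma 2.1.** *A matrix $\theta$ attains the supremum if and only if $W\circ\theta=Z$. Some maximizer satisfies $\|\theta\|_\infty\le1$, and $0\le\chi(Z,W)\le\operatorname{tr}W$.*

**Proof.** Since $W\succeq0$, the objective is concave in $\theta$. Its gradient is $2(Z-W\circ\theta)$, which gives the first claim.

The positive semidefinite matrices $W\pm Z$ sum to $2W$. Hence both vanish on $\ker W$, and so does $Z$. We may therefore work on the range of $W$ and extend $\theta$ by zero. In an eigenbasis of $W$ with eigenvalues $w_i>0$, the matrix $\theta_{ij}=2Z_{ij}/(w_i+w_j)$ solves $W\circ\theta=Z$. If $\theta v=\lambda v$ for a nonzero $v$ in this range, then $v^*Zv=\lambda\,v^*Wv$, and so $|\lambda|\le1$. Finally, $\chi(Z,W)=\langle W,\theta^2\rangle\in[0,\operatorname{tr}W]$. ◀

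Fix a sequence $q_1,q_2,\dots$ in $\mathbb H$, with repetitions allowed. A *split* of $q_1,\dots,q_t$ is a tuple $D=(x,A_1,B_1,\dots,A_t,B_t)$ of Hermitian matrices such that
$$A_j,B_j\succeq0,\qquad A_j-B_j=q_j-x\qquad\text{for all }j\le t.$$
We call $x$ the *point* of the split. Note that $\operatorname{tr}(A_j+B_j)\ge\|q_j-x\|_1$, with equality when $A_j$ and $B_j$ are the positive and negative parts of $q_j-x$. Put
$$W=\sum_{j\le t}(A_j+B_j),\qquad Z=\sum_{j\le t}(q_j-x).$$
Then $-W\preceq Z\preceq W$, and we define
$$\Phi_t(D)=\operatorname{tr}W+t\,g_t(x)+\eta_t\,\chi(Z,W),\qquad V_t=\min_D\Phi_t(D).$$
By Lemma 2.1, the supremum in $\chi$ may be restricted to $\|\theta\|_\infty\le1$. Thus $\Phi_t$ is continuous and convex on the closed convex set of splits. Its sublevel sets are bounded, so the minimum is attained. Using positive and negative parts at a point $c\in K$ gives
$$0\le V_t\le(1+\eta_t)\sum_{j\le t}\|q_j-c\|_1\qquad\text{for all }c\in K.\tag{1}$$

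Let $x_t$ be the point of an optimal split; the next lemma shows that it is unique. The *regularized median* $c_t$ of $q_1,\dots,q_t$ is a point of $K$ nearest to $x_t$, selected by any fixed rule.

### 2.2 Quadratic growth

▶ **Lemma 2.2.** *For every split $D$ of $q_1,\dots,q_t$, with point $x$ and matrix $W$ as above, and every $\lambda\ge0$,*
$$\Phi_t(D)-V_t\ \ge\ \eta_t\big(\lambda\gamma_t\,t\,\|x-x_t\|_1-2\lambda^2\operatorname{tr}W\big).$$

The idea is that moving the point by $y$ changes $Z$ by exactly $-ty$. Near the optimum, the matrix $W$ changes by noticeably less, because the contributions of the different points partly cancel. The function $\chi$ detects this mismatch.

**Proof.** We drop the index $t$ from $\eta$, $\gamma$ and $g$. Let $D^\star$ be an optimal split with point $x_t$ and sums $W^\star,Z^\star$, and let $y=x-x_t$.

**Dual variables.** Define
$$L(D,\theta)=\langle I-\eta\theta^2,W\rangle+2\eta\langle\theta,Z\rangle+t\,g(x).$$
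Then $\Phi_t(D)$ is the maximum of $L(D,\theta)$ over $\theta\in\mathbb H$, and also over the compact set $\|\theta\|_\infty\le1$. The function $L$ is continuous, convex in $D$ and concave in $\theta$. By the minimax theorem [19], there is $\theta$ with $\|\theta\|_\infty\le1$ and $\inf_DL(D,\theta)=V_t$. Fix this $\theta$.

Since $V_t\le L(D^\star,\theta)\le\Phi_t(D^\star)=V_t$, the split $D^\star$ minimizes $L(\cdot,\theta)$, and $\theta$ attains $\chi(Z^\star,W^\star)$. Lemma 2.1 gives
$$W^\star\circ\theta=Z^\star.\tag{2}$$

Let $M=I-\eta\theta^2$, so that $(1-\eta)I\preceq M\preceq I$. Conjugating by $M^{1/2}$ shows that for $z\in\mathbb H$,
$$N(z):=\min_{\substack{A,B\succeq0\\A-B=z}}\langle M,A+B\rangle=\|M^{1/2}zM^{1/2}\|_1=\max_{-M\preceq\sigma\preceq M}\langle\sigma,z\rangle .$$
Because $D^\star$ minimizes $L(\cdot,\theta)$, we have $\langle M,A_j^\star+B_j^\star\rangle=N(q_j-x_t)$, and $x_t$ minimizes the finite convex function
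$$u\mapsto\sum_jN(q_j-u)-2\eta t\langle\theta,u\rangle+t\,g(u).$$
So zero is a subgradient of this function at $x_t$. By the sum rule, there are $\xi\in\partial g(x_t)$ and matrices $-M\preceq\sigma_j\preceq M$ with
$$\langle\sigma_j,q_j-x_t\rangle=\langle M,A_j^\star+B_j^\star\rangle,\qquad S:=\sum_j\sigma_j=t(\xi-2\eta\theta).\tag{3}$$
The Lipschitz bound on $g$ gives $\|\xi\|_\infty\le1-\gamma$. Therefore $\|S\|_\infty\le(1-\gamma+2\eta)t$.

**The slack of a split.** Let
$$\Gamma=\sum_j\big(\langle M-\sigma_j,A_j\rangle+\langle M+\sigma_j,B_j\rangle\big)=\langle M,W\rangle-\sum_j\langle\sigma_j,q_j-x\rangle .$$
Every term in the first sum is nonnegative. By (3), the corresponding quantity for $D^\star$ is zero, and
$$L(D,\theta)-V_t=\Gamma+t\big(g(x)-g(x_t)-\langle\xi,y\rangle\big)\ge\Gamma.\tag{4}$$

**The change in $W$.** We next show that the scalar $\Gamma$ controls a whole matrix. If $0\preceq C\preceq2I$ and $A\succeq0$, then $C^2\preceq2C$, and hence
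$$\|CA\|_1\le\|CA^{1/2}\|_2\,\|A^{1/2}\|_2\le\sqrt{2\langle C,A\rangle\operatorname{tr}A}.$$
Apply this to each product in
$$R:=\sum_j\big((M-\sigma_j)A_j+(M+\sigma_j)B_j\big)=MW-\sum_j\sigma_j(q_j-x).$$
By Cauchy–Schwarz, $\|R\|_1\le\sqrt{2\Gamma\operatorname{tr}W}$. In particular, the corresponding matrix for $D^\star$ is zero. Subtracting it gives $R=M(W-W^\star)+Sy$. Since $\eta\le\gamma/6\le1/6$, we get
$$\|W-W^\star\|_1\le\frac{(1-\gamma+2\eta)\,t\|y\|_1+\sqrt{2\Gamma\operatorname{tr}W}}{1-\eta}\le\Big(1-\frac\gamma2\Big)t\|y\|_1+2\sqrt{\Gamma\operatorname{tr}W}.\tag{5}$$

**Moving $\theta$.** Let $\delta=-\lambda\operatorname{sgn}(y)$, so that $\|\delta\|_\infty\le\lambda$ and $\langle\delta,y\rangle=-\lambda\|y\|_1$. By (2),
$$Z-W\circ\theta=-ty-(W-W^\star)\circ\theta .$$
Using $\|\theta\|_\infty\le1$ and then (5),
$$\begin{aligned}L(D,\theta+\delta)-L(D,\theta)&=\eta\big(2\langle\delta,Z-W\circ\theta\rangle-\langle W,\delta^2\rangle\big)\\&\ge\eta\big(2\lambda t\|y\|_1-2\lambda\|W-W^\star\|_1-\lambda^2\operatorname{tr}W\big)\\&\ge\eta\big(\lambda\gamma t\|y\|_1-4\lambda\sqrt{\Gamma\operatorname{tr}W}-\lambda^2\operatorname{tr}W\big).\end{aligned}$$
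Add (4), and recall that $\Phi_t(D)\ge L(D,\theta+\delta)$. The lemma follows because
$$\Gamma-4\eta\lambda\sqrt{\Gamma\operatorname{tr}W}\ \ge\ -4\eta^2\lambda^2\operatorname{tr}W\ \ge\ -\eta\lambda^2\operatorname{tr}W.$$ ◀

### 2.3 Adding one point

We now show that the potential $V_t$ increases by almost the distance from the new point to the previous regularized median.

▶ **Lemma 2.3.** *For every sequence of points and every $t\ge1$,*
$$(1-t^{-\alpha})\,\|q_{t+1}-c_t\|_1\ \le\ V_{t+1}-V_t+385\,t^{-1-\alpha}\,V_{t+1}.$$

**Proof.** Take an optimal split of $q_1,\dots,q_{t+1}$, with point $x=x_{t+1}$. Let $D$ be its restriction to the first $t$ points, with sums $W$ and $Z$. Note that $\operatorname{tr}W\le V_{t+1}$. Write $w=A_{t+1}+B_{t+1}$ and $z=q_{t+1}-x$.

Choose a maximizer $\theta$ for $\chi(Z,W)$ with $\|\theta\|_\infty\le1$. Since $\|z\|_1\le\operatorname{tr}w$,
$$\chi(Z+z,W+w)\ge\chi(Z,W)+2\langle\theta,z\rangle-\langle w,\theta^2\rangle\ge\chi(Z,W)-3\operatorname{tr}w .$$
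Let $f(u)=\|q_{t+1}-u\|_1+g_t(u)$. Using $g_{t+1}\ge g_t\ge0$, $\eta_{t+1}\le\eta_t$ and $\chi(Z,W)\le\operatorname{tr}W$, we obtain
$$V_{t+1}\ge\Phi_t(D)-(\eta_t-\eta_{t+1})\operatorname{tr}W+(1-3\eta_t)f(x).$$
Lemma 2.2 with $\lambda=2/(\eta_t\gamma_tt)$ gives
$$\Phi_t(D)\ge V_t+2\|x-x_t\|_1-\frac{8\operatorname{tr}W}{\eta_t\gamma_t^2t^2}.$$
The function $f$ is 2-Lipschitz, so these two inequalities imply
$$V_{t+1}\ge V_t+(1-3\eta_t)f(x_t)-\Big(\eta_t-\eta_{t+1}+\frac8{\eta_t\gamma_t^2t^2}\Big)V_{t+1}.$$
For both choices of parameters, $\eta_t-\eta_{t+1}\le t^{-1-\alpha}$ and $8/(\eta_t\gamma_t^2t^2)\le384\,t^{-1-\alpha}$.

It remains to pass from $x_t$ to $c_t$. If $K=\mathbb H$, then $f(x_t)=\|q_{t+1}-c_t\|_1$. Otherwise $\gamma_t=t^{-\alpha}/2$, and the triangle inequality gives $f(x_t)\ge(1-\gamma_t)\|q_{t+1}-c_t\|_1$. Since $3\eta_t=t^{-\alpha}/4$, in both cases
$$(1-3\eta_t)f(x_t)\ge(1-t^{-\alpha})\|q_{t+1}-c_t\|_1.$$ ◀

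From now on, let $T=\lceil(1700/\epsilon)^{1/\alpha}\rceil$. We have not optimized the constant.

▶ **Proposition 2.4.** *If $q_1,\dots,q_T$ all lie within distance $r$ of some point of $K$, then $\|q_{t+1}-c_t\|_1\le(1+\epsilon)r$ for some $1\le t<T$.*

**Proof.** Let $\rho=\min_{t<T}\|q_{t+1}-c_t\|_1$ and $\beta=T^{-\alpha}\le\epsilon/1700$. By (1), $V_{t+1}\le\frac{13}6\,t\,r$ for $t<T$, and $V_T\le(1+\beta/12)Tr$. Also $\sum_{t<T}t^{-\alpha}\le2\beta T$ and $1\le\beta T$. Summing Lemma 2.3 over $t<T$ gives
$$(1-3\beta)T\rho\ \le\ V_T+385\cdot\tfrac{13}6\,r\cdot2\beta T\ \le\ (1+1669\beta)\,Tr .$$
Since $(1+\epsilon)(1-3\beta)\ge1+\epsilon-6\beta\ge1+1669\beta$, we conclude that $\rho\le(1+\epsilon)r$. ◀

### 2.4 Proof of Theorem 1.3

Fix a total order on $\mathbb H$, for example a lexicographic one.

**Algorithm 1** Solver and coreset for an instance $P$.

1. Let $q_1$ be the first point of $P$.
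2. For $t=1,\dots,T-1$, compute the regularized median $c_t$ of $q_1,\dots,q_t$. Let $q_{t+1}$ be the first among the points of $P$ farthest from $c_t$.
3. Let $t^\star$ be the smallest index that minimizes $\|q_{t+1}-c_t\|_1$.
4. Return the center $\mathcal A(P)=c_{t^\star}$ and the set $Q=\{q_1,\dots,q_T\}$.

**Proof of Theorem 1.3.** By construction, $\operatorname{cost}(c_t,P)=\|q_{t+1}-c_t\|_1$. Proposition 2.4 with $r=\operatorname{opt}(Q)$ therefore gives
$$\operatorname{cost}(\mathcal A(P),P)\le(1+\epsilon)\operatorname{opt}(Q).$$
By induction on $t$, the algorithm makes the same choices on every set $P'$ with $Q\subseteq P'\subseteq P$. In particular, $\mathcal A(Q)=\mathcal A(P)$. So $Q$ is an $\epsilon$-coreset for $\mathcal A$, and $|Q|\le T=O(\epsilon^{-1/\alpha})$. ◀

▶ **Remark 2.5.** For $K=\mathbb H$ and rational inputs, the construction can be carried out in time polynomial in the input length and $1/\epsilon$, because approximate minimization suffices. Let $\zeta\le1$. Optimizing $\lambda$ in Lemma 2.2 shows that every split with $\Phi_t(D)\le(1+\zeta)V_t$ satisfies
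$$\|x-x_t\|_1\le5\sqrt{\zeta/\eta_t}\,\operatorname{opt}(\{q_1,\dots,q_t\}).$$
So we may take $\zeta=\epsilon^2\eta_T/25$. The program has $O(td^2)$ variables, semidefinite constraints and a Lipschitz convex objective. Its value lies between $\Delta$ and $2t\Delta$, where $\Delta$ is the diameter of the $t$ points. The ellipsoid method therefore reaches this accuracy in polynomial time. Proposition 2.4 holds for every sequence of points, so using these approximate centers and $(1+\epsilon)$-approximate distances changes $\epsilon$ only by a constant factor.

## 3 Value-preserving coresets

In this section, centers are unrestricted.

### 3.1 Upper bound: a Helly theorem for balls

▶ **Theorem 3.1.** *Let $m\ge5$ and $\kappa_m=1-\frac1{\sqrt m}-\frac9{4m}$. Consider finitely many closed trace-norm balls in $\mathbb H$ with positive radii, and suppose that every subfamily of at most $m$ balls has a common point. If all radii are divided by $\kappa_m$, then the whole family has a common point.*

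**Proof.** Let $\rho$ be the minimum over $x\in\mathbb H$ of $\max\|p-x\|_1/r$, where $(p,r)$ ranges over the centers and radii of the balls. We must show that $\kappa_m\rho\le1$. Translate the family so that $x=0$ is a minimizer.

**Sampling from the dual.** Zero is a subgradient of this maximum at $x=0$. Hence a convex combination of matrices $\sigma/r$ vanishes, where each $\sigma$ is a subgradient of the trace norm at the center of a ball attaining the maximum. Absorbing the factors $1/r$ into the weights and normalizing, we get a random triple $(p,r,\sigma)$ with
$$\|\sigma\|_\infty\le1,\qquad\langle\sigma,p\rangle=\|p\|_1=\rho r,\qquad\mathbb E\sigma=0.$$
The nonnegative quantities $\langle I-\sigma,p_+\rangle$ and $\langle I+\sigma,p_-\rangle$ sum to zero. So $(I-\sigma)p_+=(I+\sigma)p_-=0$, and therefore $\sigma p=p\sigma=|p|$.

**Balancing the sample.** Draw $m$ independent copies $(p_j,r_j,\sigma_j)$, and let
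$$s=\frac1m\sum_j\sigma_j,\qquad G=(I+|s|)^{-1/2},\qquad\tau_j=G(\sigma_j-s)G .$$
Clearly $\sum_j\tau_j=0$. Since $-(I+|s|)\preceq\sigma_j-s\preceq I+|s|$, we also have $\|\tau_j\|_\infty\le1$. The sampled balls have a common point $c$, so
$$\sum_jr_j\ge\sum_j\langle\tau_j,p_j-c\rangle=\sum_j\langle\tau_j,p_j\rangle .$$
By symmetry,
$$\mathbb Er\ge\mathbb E\langle\tau_1,p_1\rangle.\tag{6}$$

**The loss in value.** Let $F=I-G$. Both $F$ and $GsG$ are functions of $s$, and scalar inequalities give
$$0\preceq F\preceq\tfrac12|s|,\qquad F^2\preceq\tfrac14s^2,\qquad-s^2\preceq GsG-s\preceq s^2 .$$
Moreover, $-F^2\preceq F\sigma_1F\preceq F^2$. Whenever $-Y\preceq X\preceq Y$, we have $|\langle X,p_1\rangle|\le\langle Y,|p_1|\rangle$. Using $\sigma_1p_1=p_1\sigma_1=|p_1|$, we obtain
$$\begin{aligned}\langle\tau_1,p_1\rangle&=\|p_1\|_1-2\langle F,|p_1|\rangle+\langle F\sigma_1F,p_1\rangle-\langle GsG,p_1\rangle\\&\ge\|p_1\|_1-\langle|s|,|p_1|\rangle-\langle s,p_1\rangle-\tfrac54\langle s^2,|p_1|\rangle .\end{aligned}$$
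Let $\mathbb E_1$ denote expectation conditioned on the first sample. The other $\sigma_j$ are independent and have mean zero, so $\mathbb E_1s=\sigma_1/m$ and $\mathbb E_1s^2\preceq I/m$. The inequality $|s|\preceq\frac12(\sqrt m\,s^2+I/\sqrt m)$ then gives $\mathbb E_1|s|\preceq I/\sqrt m$. Hence
$$\mathbb E\langle\tau_1,p_1\rangle\ge\kappa_m\,\mathbb E\|p\|_1=\kappa_m\rho\,\mathbb Er.$$
Together with (6), this proves the theorem. ◀

**Proof of Theorem 1.4(a).** We may assume $|P|\ge2$. Let $m=\lceil(1/\epsilon+4)^2\rceil$, and choose $Q\subseteq P$ of size at most $m$ with the largest $\operatorname{opt}(Q)$. Apply Theorem 3.1 to the balls of radius $\operatorname{opt}(Q)$ around the points of $P$. This gives $\operatorname{opt}(P)\le\operatorname{opt}(Q)/\kappa_m$. Finally,
$$1-\kappa_m\le\frac1{\sqrt m-9/4}\le\frac\epsilon{1+\epsilon}.$$ ◀

### 3.2 Lower bound of $\Omega(1/\epsilon^2)$

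**Proof of Theorem 1.4(b).** Replacing a matrix by its diagonal does not increase its trace norm. For diagonal instances, we may therefore work in $\ell_1^d$.

Let $n=\lceil\epsilon^{-4}\rceil$, and index $d=2^n$ coordinates by $\omega\in\{\pm1\}^n$. Let $P=\{p_1,\dots,p_n\}$, where $p_i(\omega)=\omega_i/d$. For uniform $\omega$, put $a_k=\frac1k\mathbb E|\omega_1+\dots+\omega_k|$. Then $0<a_k\le1/\sqrt k$, and $a_k\sim\sqrt{2/(\pi k)}$.

For $u\in[-1,1]$ we have $|\omega_i-u|=1-\omega_iu$. It follows that $\frac1n\sum_i|\omega_i-u|\ge1-|\frac1n\sum_i\omega_i|$, and clamping $u$ extends this to all real $u$. Averaging over the coordinates gives
$$\operatorname{opt}(P)\ge1-a_n\ge1-\epsilon^2.$$

Now let $Q=\{p_i:i\in J\}$ with $|J|=k$. By symmetry, the center $c(\omega)=\frac1d\operatorname{sgn}(\sum_{i\in J}\omega_i)$ is at distance $1-a_k$ from every point of $Q$. If $Q$ is a value-preserving $\epsilon$-coreset, then $1-\epsilon^2\le(1+\epsilon)(1-a_k)$, and so $a_k\le\epsilon+\epsilon^2$. This forces $k\ge(2/\pi-o(1))/\epsilon^2$. ◀

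## 4 Generalization to related problems and norms

### 4.1 The $k$-center problem

We combine Proposition 2.4 with the branching method of [6].

**Proof of Theorem 1.5.** Build a search tree whose nodes hold $k$ lists of points. At the root, the first list contains one point $p_0\in P$, and the other lists are empty. The *centers* of a node are the regularized medians of its nonempty lists. Its *witness* is a point of $P$ farthest from this set of centers. A node is a leaf if one of its lists has length $T$. Otherwise it has $k$ children, and the $i$-th child appends the witness to the $i$-th list.

The tree has depth at most $kT$, and hence $k^{O(kT)}$ nodes. Let $Q$ consist of $p_0$ and all the witnesses, and let $r=\operatorname{opt}_k(Q)$.

Fix an optimal clustering of $Q$ in which $p_0$ belongs to the first cluster. Follow the path that always appends the witness to the list of its own cluster. At the leaf, some list $q_1,\dots,q_T$ lies within distance $r$ of a single center. By Proposition 2.4, $\|q_{t+1}-c_t\|_1\le(1+\epsilon)r$ for some $t$.

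Consider the node on this path from which $q_{t+1}$ was appended to that list. Its witness is $q_{t+1}$, and $c_t$ is one of its centers. So its centers cover $P$ with radius
$$(1+\epsilon)\operatorname{opt}_k(Q)\le(1+\epsilon)\operatorname{opt}_k(P).$$
This proves the coreset bound. Returning the best node of the tree gives the approximation, and Remark 2.5 gives the running time. ◀

For a general closed convex $K$, the same proof gives a coreset of size $k^{O(k/\epsilon^4)}$.

### 4.2 Other norms

Suppose that a subspace $X\subseteq\mathbb H$ is the range of a linear projection of norm one. For an instance in $X$, projecting a center does not increase any distance, so the optima in $X$ and in $\mathbb H$ agree. Hence the bounds of Theorems 1.3(a) and 1.4(a) hold in $X$. There are two main examples.

- Diagonal matrices give $\ell_1^d$. Optimal centers in $\ell_1^d$ remain optimal in $\mathbb H$, so the lower bound of [10] for weak coresets also applies to $\mathbb H$.
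- Rectangular matrices under the nuclear norm embed isometrically by $Y\mapsto\frac12\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$. The projection is $x\mapsto\frac12(x-JxJ)$, where $J=\operatorname{diag}(I,-I)$. For real matrices, we also take the entrywise real part.

For an arbitrary subspace $X$, Theorem 1.3(b) applies with $K=X$.

▶ **Corollary 4.1.** *In every normed space that is linearly isometric to a subspace of some $\mathbb H$, 1-center has value-preserving $\epsilon$-coresets of size $O(1/\epsilon^4)$.*

This includes every norm whose unit ball is a central section of a cross-polytope. Brandenberg and König [7] asked which polytopes admit dimension-independent coresets, and the examples recorded in [10] are parallelotopes and cross-polytopes. Passing to sections is not automatic, since every centrally symmetric polytope is linearly equivalent to a section of a cube.

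### 4.3 Sampled and online inputs

The first corollary uses the sampling argument of [13].

▶ **Corollary 4.2.** *Let $S$ consist of $n\ge1$ independent uniform samples from $P$. The ball around $\mathcal A(S)$ of radius $\operatorname{cost}(\mathcal A(S),S)\le(1+\epsilon)\operatorname{opt}(P)$ misses an expected fraction of at most $T/(n+1)$ of $P$.*

**Proof.** The radius bound was shown in Section 2.4. Run Algorithm 1 on $n+1$ samples. For all but at most $T$ indices, deleting the sample with that index leaves a superset of the coreset. The ball is then unchanged, so it contains the deleted sample. By symmetry, the last sample lies outside the ball of the first $n$ with probability at most $T/(n+1)$. ◀

The regularized median also has dimension-free regret against an arbitrary sequence of points.

▶ **Corollary 4.3.** *If $q_1,\dots,q_n$ lie within distance $r$ of a point $o\in K$, then*
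$$\sum_{t<n}\|q_{t+1}-c_t\|_1\le\min_{c\in K}\sum_{t\le n}\|q_t-c\|_1+O(r\,n^{1-\alpha}).$$
*The error term is $O(r\sqrt n)$ for unrestricted centers, and $O(r\,n^{3/4})$ in general.*

**Proof.** By (1), $t\|x_t-o\|_1\le V_t+t\,r\le3t\,r$. Hence $\|x_t-c_t\|_1\le\|x_t-o\|_1\le3r$, and $\|q_{t+1}-c_t\|_1\le7r$. Lemma 2.3 now gives
$$\|q_{t+1}-c_t\|_1\le V_{t+1}-V_t+O(r\,t^{-\alpha}).$$
Sum over $t<n$, and bound $V_n$ by (1). ◀

## References

1. F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In *FOCS*, 2023.
2. K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 64(2):233–258, 2020.
3. A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 47(3), 2018.
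4. S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 63(2), 2016.
5. M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Comput. Geom.*, 40(1):14–22, 2008.
6. M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *STOC*, pages 250–257, 2002.
7. R. Brandenberg and S. König. No dimension-independent core-sets for containment under homothetics. *Discrete Comput. Geom.*, 49(1):3–21, 2013.
8. S. L. Braunstein and C. M. Caves. Statistical distance and the geometry of quantum states. *Phys. Rev. Lett.*, 72:3439–3443, 1994.
9. J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B*, 2:231–259, 1966.
10. A. Carmel, C. Guo, S. H.-C. Jiang, and R. Krauthgamer. Coresets for 1-center in $\ell_1$ metrics. In *ITCS*, pages 28:1–28:20, 2025.
11. A. Carmel and R. Krauthgamer. Coresets for $k$-means: When does uniform sampling suffice? arXiv:2610.31491, 2026.
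12. A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.
13. B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25:569–590, 2001.
14. E. Hazan. Introduction to online convex optimization. *Found. Trends Optim.*, 2(3–4), 2016.
15. G. Ivanov. No-dimensional results of combinatorial convexity. Dimension strikes back. arXiv:2602.20035, 2026.
16. G. Ivanov. On Banach spaces with the Helly approximation property. arXiv:2603.22743, 2026.
17. G. Ivanov and V. Kadets. Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093, 2026.
18. M. Prabhu, C. Schwiegelshohn, and S. Shyam. Approximation preserving coresets. arXiv:2606.17316, 2026.
19. M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.
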